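# A Rate-Distortion Law for Infinitely Stratified Estimators with Limited Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-stratification with infinitely many strata removes the between-strata variance at the price of unbounded storage. This paper studies how much of that variance must remain when an arbitrary one-pass estimator may store only $s$ nats. The noise is Gaussian, and the risk is averaged over Gaussian stratum means. We consider power-law strata whose means are asymptotically small relative to the noise, with $s$ between $\log n$ and a small power of the sample size $n$. The least possible excess variance is then asymptotic to Shannon's distortion-rate function of the stratum means, leading constant included. Under spectral conditions, the same law holds for correlated means and for continuous stratification variables. An example shows that "small relative to the noise" cannot be weakened to "bounded relative to the noise". We also apply the result to debiased multi-level Monte Carlo (MLMC) with polynomially decaying levels.

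## 1. Introduction

Consider the computation of $\alpha=EX$ from independent and identically distributed (iid) copies $(J_1,X_1),(J_2,X_2),\ldots$ of a pair $(J,X)$, where the stratum label $J$ has known probabilities $p_i=P(J=i)$, $i\ge1$. Let $\mu_i$ and $\sigma_i^2$ be the conditional mean and variance of $X$ in stratum $i$. If $N_n(i)$ of the first $n$ samples fall in stratum $i$, the post-stratified estimator is

$$\mathcal P_n\triangleq\sum_{i:N_n(i)\ge1}\frac{p_i}{N_n(i)}\sum_{t=1}^nX_t\mathbf 1(J_t=i).$$

[Zheng and Glynn(2017)] showed that, under moment conditions, $\mathcal P_n$ obeys a central limit theorem with variance $\sigma^2\triangleq\sum_ip_i\sigma_i^2$. The between-strata variance thus disappears from the limit. However, crude Monte Carlo carries one running sum, whereas $\mathcal P_n$ carries a sum and a count for every stratum visited.

We ask how far this can be improved: how close to $\sigma^2$ can any method come with a given amount of storage? An estimator $T$ *has storage $s$* if

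$$M_t=f_t(M_{t-1},J_t,X_t),\quad 1\le t\le n,\qquad T=f(M_n),\tag{1}$$

where $M_0$ is fixed and each $M_t$ ranges over at most $e^s$ states. All logarithms are natural, so $s$ nats are $s/\log2$ bits. The measurable maps $f_t$ and $f$ are unrestricted. Let the noise be Gaussian, let the $\mu_i$ be independent $N(0,\tau_i^2)$, and put

$$v(n,s)\triangleq\inf\{nE(T-\alpha)^2:\ T\text{ has storage }s\}.\tag{2}$$

The expectation includes the $\mu_i$. A lower bound on (2) therefore also bounds the worst-case risk, and it covers randomized estimators by conditioning on the seed.

Suppose that $p_i\sim ci^{-p}$ and $\tau_i\sim\tau i^q$, a Gaussian version of Example 1 of [Zheng and Glynn(2017)]. Suppose also that $\sigma_i=O(i^u)$ with $u<(p-1)/2$, and that $\tau_i/\sigma_i\to0$. Put $\kappa=p-2q$. We prove that

$$v(n,s)-\sigma^2\sim\frac{c\tau^2\kappa}{\kappa-1}\Big(\frac{2s}{\kappa}\Big)^{1-\kappa}\tag{3}$$

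when $s/\log n\to\infty$ and $s$ is at most a small power of $n$. The right side is asymptotic to Shannon's distortion-rate function of $(\mu_i:i\ge1)$. In this regime, no algorithm does better than to compress the stratum means optimally and use them as a control variate.

Inference with limited memory is surveyed in [Berg, Ordentlich and Shayevitz(2023)]. The nearest lower bounds that we know are those of [Raz and Zhan(2020)] and [Dinur(2023)], for Boolean functions computed from randomly drawn, noise-free coordinates. They bound the product of sample size and storage, up to constant or logarithmic factors, and so weaken as $n$ grows. Storage constraints for functions and high-dimensional means are treated in [Zhu and Lafferty(2018)], [Quan and Lin(2022)] and [Wu, Wang and Deng(2026)]. In those problems the answer is itself large, whereas our answer is a scalar that fits in $O(\log n)$ nats. Related inner-product problems, without a stream, appear in [Hadar et al.(2019)] and [Ordentlich and Polyanskiy(2024)].

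What is new here is a lower bound with the exact constant, valid for all estimators (1). Its proof borrows the van Trees argument (see [Gill and Levit(1995)]) and the supersample device of [Steinke and Zakynthinou(2020)]. The matching estimator combines classical quantization with a two-stage control variate, as in [Oates, Girolami and Chopin(2017)].

Section 2 proves the lower bound. Section 3 shows that it is attained, and that its main hypothesis is needed. Section 4 turns to debiased MLMC, and Section 5 to a continuum of strata.

## 2. The Lower Bound for Estimators with Limited Storage

We work in a more general model. Let $J$ have a known law $P_J$ on a measurable space. Let $(\phi_a)$ be a finite or infinite orthonormal system in $L^2(P_J)$, and let $\nu_a>0$ be summable. Set

$$\mu=\sum_a\sqrt{\nu_a}\,r_a\phi_a,\qquad X_t=\mu(J_t)+V_t,\qquad V_t=\sigma(J_t)Z_t,\qquad\alpha=\int\mu\,dP_J.$$

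The $r_a$ and $Z_t$ are iid $N(0,1)$ and independent of the $J_t$. We assume that $\sigma(\cdot)>0$ and $\sigma^2\triangleq E\sigma(J)^2<\infty$, and we define $v(n,s)$ by (2).

For a finite index set $F$, put

$$\Lambda(F)\triangleq\sup_j\sum_{a\in F}\phi_a(j)^2,\qquad\lambda_a\triangleq\nu_aE\frac{\phi_a(J)^2}{\sigma(J)^2}.$$

Note that $\Lambda(F)\ge|F|$. The independent strata of Section 1 correspond to $\phi_i=p_i^{-1/2}\mathbf 1_{\{i\}}$ and $\nu_i=p_i\tau_i^2$. In that case, $\Lambda(F)=\max_{i\in F}1/p_i$ and $\lambda_i=p_i\tau_i^2/\sigma_i^2$.

Knowledge of the prior can by itself reduce the risk slightly below $\sigma^2/n$. We allow for this through

$$\eta_n\triangleq\inf_h\Big\{E\frac{(h(J)-\sigma(J)^2)^2}{\sigma(J)^2}+\frac1n\sum_a\frac{h_a^2}{\nu_a}\Big\},$$

where the infimum is over finite sums $h=\sum_ah_a\phi_a$.

Informally, the between-strata error over a stretch of the stream is an inner product of $\mu$ with the fluctuations in the stratum counts. Storage may be spent on describing either factor. Our first theorem shows that, when the signal is weak, no division between the two beats a description of $\mu$ alone.

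**THEOREM 1.** *For all $K\ge1$ and $\epsilon\in(0,1)$, there is a $\delta>0$, depending only on $K$ and $\epsilon$, with the following property. Let $d>0$, and let $F$ be a set of $k\ge1/\delta$ indices such that*

$$\max_{a\in F}\nu_a\le Kd,\qquad\Lambda(F)\max_{a\in F}\lambda_a\le\delta,\qquad\Lambda(F)\le\delta n.$$

*Then, for every $s\ge0$,*

$$v(n,s)\ge\sigma^2+\sum_{a\in F}\min(\nu_a,d)+d\Big(\sum_{a\in F}\log^+\frac{\nu_a}{d}-2s-\epsilon k\Big)-\eta_n-2\sigma\sqrt{\eta_n}.$$

To prepare for the proof, fix an estimator with storage $s$ and an integer $\ell\le n$. Cut the stream into $N=\lfloor n/\ell\rfloor$ blocks of length $\ell$ and a remainder. Let $W_b=M_{b\ell}$, let $U_b$ be the sum of the $V_t$ in block $b$, and put

$$\mathcal L\triangleq\sum_{b=1}^NE\,\mathrm{Var}(U_b\mid\mu,W_{b-1},W_b).$$

This is the part of the noise that cannot be recovered from the stored states, even with $\mu$ known.

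**PROPOSITION 1.** $\ nE(T-\alpha)^2\ge\sigma^2+\mathcal L/n-\eta_n-2\sigma\sqrt{\eta_n}$.

*Proof.* Put $U=\sum_{t\le n}V_t$, $\tilde U_b=U_b-E[U_b\mid\mu,W_{b-1},W_b]$ and $\tilde U=\sum_b\tilde U_b$. Let $\mathcal F_b$ be generated by $\mu$, $W_b$ and all samples outside block $b$.

Given $\mu$, the blocks are independent, and $W_b$ is a function of $W_{b-1}$ and block $b$. So the conditional law of block $b$ given $\mathcal F_b$ depends only on $(\mu,W_{b-1},W_b)$, and $E[\tilde U_b\mid\mathcal F_b]=0$. The variables $T$, $\alpha$, $U-U_b$ and $\tilde U_{b'}$ for $b'\ne b$ are $\mathcal F_b$-measurable. Consequently,

$$E[\tilde U\mid\mu]=0,\qquad E[(T-\alpha)\tilde U]=0,\qquad E[U\tilde U]=E\tilde U^2=\mathcal L\le n\sigma^2.\tag{4}$$

Take $h=\sum_ah_a\phi_a$ with $e_h\triangleq E[(h(J)-\sigma(J)^2)^2/\sigma(J)^2]<\infty$, and set

$$U^h=\sum_{t\le n}\frac{h(J_t)}{\sigma(J_t)^2}V_t,\qquad\xi=\sum_a\frac{h_ar_a}{\sqrt{\nu_a}}.$$

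Given $J_1,\ldots,J_n$, these variables and the $X_t$ are centered and jointly Gaussian. Both $U^h$ and $\xi$ have covariance $h(J_t)$ with $X_t$. Hence $U^h-\xi$ is conditionally independent of $T$. Also, $E[\alpha U^h]=0$ and $E[\alpha\xi]=Eh(J)$. With $Q=U^h-\xi-\tilde U$, it follows from (4) that $E[(T-\alpha)Q]=Eh(J)$.

Next, $E(U^h)^2=n(e_h+2Eh(J)-\sigma^2)$ and $E(U^h-U)^2=ne_h$. By (4) and the Cauchy–Schwarz inequality,

$$EQ^2=E(U^h)^2+E\xi^2-\mathcal L-2E[(U^h-U)\tilde U]\le n\big(e_h+2Eh(J)-\sigma^2+2\sigma\sqrt{e_h}\big)+E\xi^2-\mathcal L.$$

Insert this into $nE(T-\alpha)^2\ge2E[(T-\alpha)Q]-EQ^2/n$. Since $E\xi^2=\sum_ah_a^2/\nu_a$, the result follows by letting $h$ approach the infimum that defines $\eta_n$. □

We next need to know that a sum of many small vectors carries almost as much information as a Gaussian vector. Below, $H$ denotes entropy, $I$ mutual information, and $\mathrm{Id}$ the identity matrix.

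**LEMMA 1.** *Let $\mathbf J=(J_{tj}:t\le\ell,\ j\le m)$ be iid copies of $J$. Let $S=(S_1,\ldots,S_\ell)$ be iid uniform on $\{1,\ldots,m\}$, and let $Z$ be standard normal in $\mathbb R^k$, with $\mathbf J$, $S$ and $Z$ independent. Let $\psi$ take values in $\mathbb R^k$ with $|\psi|^2\le\varrho$, and put $Y=\ell^{-1/2}\sum_t\psi(J_{tS_t})+Z$. Then*

$$2I(S;Y\mid\mathbf J)\ge\theta\log\det(\mathrm{Id}+\mathrm{Cov}\,\psi(J)),\qquad\theta\triangleq\Big(1-\frac1m\Big)\Big(1-\frac{16\varrho}{\ell}\Big)^+.$$

*Proof.* We may assume that $\rho\triangleq4\varrho/\ell<1/4$. Condition on $\mathbf J$. The vectors

$$\zeta_t=\ell^{-1/2}\Big(\psi(J_{tS_t})-\frac1m\sum_j\psi(J_{tj})\Big)$$

are independent and centered, with $|\zeta_t|^2\le\rho$. Let $\Sigma_t=\mathrm{Cov}\,\zeta_t$, $Y_t=Z+\zeta_1+\cdots+\zeta_t$ and $C_t=\mathrm{Cov}\,Y_t$, so that $C_0=\mathrm{Id}$. The chain rule, applied from $t=\ell$ downwards, gives $I(S;Y)=\sum_tI(\zeta_t;Y_t)$.

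Let $\zeta'$ be an independent copy of $\zeta_t$, and put $q_t=\mathrm{tr}(\Sigma_tC_t^{-1})$. The Donsker–Varadhan inequality yields

$$I(\zeta_t;Y_t)\ge E[\zeta_t^\top C_t^{-1}Y_t]-\log E\exp(\zeta'^\top C_t^{-1}Y_t),$$

and the first term equals $q_t$. For $z=C_t^{-1}\zeta'$, we have $|z\cdot\zeta_{t'}|\le\rho$ for every $t'$. Since $e^w\le1+w+e^\rho w^2/2$ for $|w|\le\rho$,

$$E[e^{z\cdot Y_t}\mid\zeta']\le e^{w'},\qquad w'\triangleq\tfrac12e^\rho\,\zeta'^\top C_t^{-1}\zeta'\in[0,\rho].$$

Moreover, $\log Ee^{w'}\le e^\rho Ew'=e^{2\rho}q_t/2$. Using $C_t\preceq(1+\rho)C_{t-1}$, we obtain

$$2I(\zeta_t;Y_t)\ge(2-e^{2\rho})q_t\ge(1-3\rho)q_t\ge(1-4\rho)\,\mathrm{tr}(\Sigma_tC_{t-1}^{-1}).$$

Now average over $\mathbf J$. The $\Sigma_t$ are iid with mean $\bar\Sigma=(1-1/m)\,\mathrm{Cov}\,\psi(J)/\ell$. The matrix inverse is operator convex, so

$$\sum_tE\,\mathrm{tr}(\Sigma_tC_{t-1}^{-1})\ge\sum_t\mathrm{tr}\big(\bar\Sigma(\mathrm{Id}+(t-1)\bar\Sigma)^{-1}\big)\ge\log\det(\mathrm{Id}+\ell\bar\Sigma).$$

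By concavity, the last expression is at least $(1-1/m)\log\det(\mathrm{Id}+\mathrm{Cov}\,\psi(J))$. □

**PROPOSITION 2.** *Let $F$ be finite, $d>0$, $m\ge2$, and $\beta_a>0$ for $a\in F$. Put $x_a=\nu_a/d$, $g_a=\log(1+x_a/\beta_a)$ and $\varrho=\Lambda(F)\max_Fx_a/\beta_a$. With $\theta$ as in Lemma 1,*

$$\frac{\mathcal L}{N\ell d}\ge\sum_F(1-\beta_a+\log\beta_a)+\theta\Big(\sum_Fg_a-\max_Fg_a\Big)-\sum_F\log(1+m\ell\lambda_a)-2s.\tag{5}$$

*Proof.* Fix a block $b$, and generate it as follows. Given $\mu$, draw $m\ell$ fresh iid pairs $(J_{tj},X_{tj})$. Draw $S$ independently, as in Lemma 1, and let the block consist of the pairs $(J_{tS_t},X_{tS_t})$, $t\le\ell$.

Write $r=(r_a:a\in F)$ and $k=|F|$. Let $\mathcal Y$ be generated by all $m\ell$ pairs and by $(r_a:a\notin F)$, and let $\mathcal H$ be generated by $\mathcal Y$, $W_{b-1}$ and $W_b$. The vector $S$ is independent of $(\mathcal Y,W_{b-1},r)$, and $W_b$ is a function of $(\mathcal Y,W_{b-1},S)$. It follows that $r$ is independent of $(S,W_b)$ given $(\mathcal Y,W_{b-1})$. In particular, $r$ and $S$ are independent given $\mathcal H$.

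We first account for the storage. Put $\iota_b=I(\mu;W_b)$. By the conditional independence just noted,

$$H(W_b\mid\mathcal Y,W_{b-1})=H(W_b\mid\mathcal Y,W_{b-1},r)\le H(W_b\mid\mu)\le s-\iota_b.\tag{6}$$

Given $(r_a:a\notin F)$, the $m\ell$ pairs form a Gaussian linear regression on $r$. The information that they carry about $r$ is

$$\tfrac12E\log\det\Big(\mathrm{Id}+\sum_{t,j}u_{tj}u_{tj}^\top\Big),\qquad u_{tj}=\big(\sqrt{\nu_a}\,\phi_a(J_{tj})/\sigma(J_{tj})\big)_{a\in F}.$$

By the inequalities of Hadamard and Jensen, this is at most $\frac12\sum_F\log(1+m\ell\lambda_a)$. The pairs and $W_{b-1}$ are independent given $\mu$, so their information about $r$ is subadditive. Hence

$$I(r;\mathcal H)=I(r;\mathcal Y,W_{b-1})\le\tfrac12\sum_F\log(1+m\ell\lambda_a)+\iota_{b-1}.\tag{7}$$

We turn to the variance. Put $y_a=\sqrt{x_a/\ell}\,\sum_t\phi_a(J_{tS_t})$ for $a\in F$. Then

$$U_b=A-\sqrt{d\ell}\;y\cdot r,$$

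where $A$ and $y$ are functions of $(\mathcal Y,S)$. Let $\Sigma=\mathrm{Cov}(y\mid\mathcal H)$, $\Gamma=\mathrm{Cov}(r\mid\mathcal H)$ and $\bar r=E[r\mid\mathcal H]$. Since $(A,y)$ and $r$ are independent given $\mathcal H$,

$$E[\mathrm{Var}(U_b\mid\mathcal H,r)\mid\mathcal H]=\mathrm{Var}(A-\sqrt{d\ell}\;y\cdot\bar r\mid\mathcal H)+d\ell\,\mathrm{tr}(\Sigma\Gamma).$$

Further conditioning can only reduce an expected conditional variance, so

$$E\,\mathrm{Var}(U_b\mid\mu,W_{b-1},W_b)\ge d\ell\,E\,\mathrm{tr}(\Sigma\Gamma).\tag{8}$$

Let $B=\mathrm{diag}(\beta_a)$, and note that $E\,\mathrm{tr}(B\Gamma)\le\sum_F\beta_a$. Applying $z\ge1+\log z$ to the eigenvalues of $(\Sigma+B)\Gamma$ gives

$$E\,\mathrm{tr}(\Sigma\Gamma)\ge\sum_F(1-\beta_a+\log\beta_a)+E\log\det(\mathrm{Id}+B^{-1/2}\Sigma B^{-1/2})+E\log\det\Gamma.\tag{9}$$

We bound both determinants using the fact that the Gaussian law maximizes entropy for a given covariance. First, $E\log\det\Gamma\ge-2I(r;\mathcal H)$. Second, let $Y=B^{-1/2}y+Z$ with $Z$ an independent standard normal vector. Then

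$$\tfrac12E\log\det(\mathrm{Id}+B^{-1/2}\Sigma B^{-1/2})\ge I(S;Y\mid\mathcal H)\ge I(S;Y\mid\mathcal Y,W_{b-1})-H(W_b\mid\mathcal Y,W_{b-1}).$$

Here $I(S;Y\mid\mathcal Y,W_{b-1})=I(S;Y\mid\mathbf J)$. Lemma 1 applies with $\psi_a=\sqrt{x_a/\beta_a}\,\phi_a$. The matrix $\mathrm{Cov}\,\psi(J)$ is $\mathrm{diag}(x_a/\beta_a)$ minus a positive semidefinite matrix of rank at most one. By eigenvalue interlacing,

$$\log\det(\mathrm{Id}+\mathrm{Cov}\,\psi(J))\ge\sum_Fg_a-\max_Fg_a.$$

Combining these bounds with (6)–(9), we find that $E\,\mathrm{Var}(U_b\mid\mu,W_{b-1},W_b)/(d\ell)$ is at least the right side of (5) plus $2(\iota_b-\iota_{b-1})$. The extra terms sum over $b$ to $2\iota_N\ge0$, because $\iota_0=0$. This proves (5). □

The telescoping in the last step is what produces the exact constant. Storage spent on $\mu$ in (7) is unavailable for the counts in (6), so the budget $s$ is charged only once.

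*Proof of Theorem 1.* Set $\beta=\epsilon/5$, $G=\log(1+K/\beta)$ and $A_0=16KG/\beta^2$. In Proposition 2, choose

$$\beta_a=(1-x_a)^++\beta,\qquad m=\lceil G/\beta\rceil,\qquad\ell=\lceil A_0\Lambda(F)\rceil.$$

Then $g_a\le G$, $\theta\ge1-2\beta/G$ and $\ell\le2A_0\Lambda(F)$. Also,

$$1-\beta_a+\log\beta_a+g_a=1-\beta_a+\log(\beta_a+x_a)\ge\min(x_a,1)+\log^+x_a-\beta.$$

Put $\Phi=\sum_F(\min(x_a,1)+\log^+x_a)-2s$, so that $\Phi\le k(1+\log K)$. Since $k\delta\ge1$ and $m\ell\lambda_a\le2mA_0\delta$, the right side of (5) is at least $\Phi-3\beta k-(G+2mA_0)\delta k$.

Choose $\delta$ so that $(G+2mA_0+2A_0(1+\log K))\delta\le2\beta$. Then $\ell\le n$ and $N\ell/n\ge1-2A_0\delta$. As $\mathcal L\ge0$, we conclude that $\mathcal L/n\ge d(\Phi-5\beta k)$. Proposition 1 completes the proof. □

## 3. The Exact Excess Variance

For $d>0$, put $R(d)\triangleq\frac12\sum_a\log^+(\nu_a/d)$. The distortion-rate function of $\mu$ under squared $L^2(P_J)$ loss is given by reverse water-filling (see Section 10.3.3 of [Cover and Thomas(2006)]):

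$$D(s)\triangleq\sum_a\min(\nu_a,d),\qquad\text{where }R(d)=s.$$

We use two standard facts about a standard normal vector $Z$.

**(Q1)** For $R\ge0$ and $\epsilon>0$, there are a dimension $m$ and a set $\mathcal C\subset\mathbb R^m$ of at most $e^{m(R+\epsilon)}$ points with $E\,\mathrm{dist}(Z,\mathcal C)^2\le me^{-2R}$. This is Shannon's theorem; see Chapter 10 of [Cover and Thomas(2006)].

**(Q2)** There is a constant $c_0>0$ such that, for every $R\ge0$, some set $\mathcal C\subset\mathbb R$ of at most $e^{R+c_0}$ points has $E\,\mathrm{dist}(Z,\mathcal C)^2\le e^{-2R}$; see Section 6 of [Graf and Luschgy(2000)].

Write $\Lambda_k=\Lambda(\{1,\ldots,k\})$.

**PROPOSITION 3.** *For all $\epsilon>0$ and $B_0<\infty$, there is a $C<\infty$ with the following property. Suppose that $EX^2\le B_0$, $n\ge2$, $k\ge1$ and $k\Lambda_k\le\sqrt n$, and that $\nu_a\le d$ for all $a>k$. If $s\ge(1+\epsilon)R(d)+\epsilon k+C\log n$, then*

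$$v(n,s)\le\sigma^2+\sum_a\min(\nu_a,d)+C(k\Lambda_k)^{1/2}n^{-1/4}.$$

*Proof.* Put $c_a=\sqrt{\nu_a}\,r_a$ and $R_a=\frac12\log^+(\nu_a/d)$. Coordinates with $R_a=0$ are approximated by $\tilde c_a=0$. The others are assigned to groups, each with a codebook.

A coordinate with $R_a>c_0/\epsilon$ forms its own group and uses (Q2). For the remaining coordinates, round $R_a$ up to a multiple of $\epsilon/2$. Coordinates with the same rounded rate are collected into tuples and use (Q1), with $\epsilon/2$ in place of $\epsilon$. A bounded number are left over, and these use (Q2).

Scale each codebook coordinatewise by $\sqrt{\nu_a}$. In each group, the mean squared distance from $(c_a)$ to the codebook is at most $d$ per coordinate. The codeword indices together occupy at most $(1+\epsilon)R(d)+\epsilon k+O(1)$ nats.

Process the groups one after another, giving each $\lfloor\sqrt n/k\rfloor$ samples. For $a$ in the current group, let $\hat c_a$ be the average of $X_t\phi_a(J_t)$ over these samples. Store the codeword $\tilde c$ nearest to $\hat c$, and reuse the registers for the next group. Then

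$$\sum_aE(\hat c_a-c_a)^2\le2B_0k\Lambda_k/\sqrt n,$$

where the sum is over the grouped coordinates. Within each group, $|c-\tilde c|\le\mathrm{dist}(c,\mathcal C)+2|c-\hat c|$. So $\tilde\mu=\sum_a\tilde c_a\phi_a$ satisfies

$$E\|\mu-\tilde\mu\|_{L^2(P_J)}^2\le\sum_a\min(\nu_a,d)+O\big((k\Lambda_k)^{1/2}n^{-1/4}\big).$$

With $n_0=\lfloor\sqrt n\rfloor$, return

$$T=\int\tilde\mu\,dP_J+\frac1{n-n_0}\sum_{t>n_0}(X_t-\tilde\mu(J_t)).$$

Given $\mu$ and the first $n_0$ samples, $T$ has mean $\alpha$ and variance at most $(\sigma^2+\|\mu-\tilde\mu\|^2)/(n-n_0)$. This gives the stated risk bound.

It remains to make the running averages finite-valued. Round each normalized summand to a multiple of $n^{-3}$. This changes each average by at most $n^{-2}$, which is absorbed in the error term. If any register leaves $[-n^{10},n^{10}]$, stop and return $0$. For each average, the absolute values of the summands have total expectation $O(1)$. Markov's inequality shows that stopping has probability $O(n^{-9})$. Since $E\alpha^4\le3B_0^2$, it adds $O(n^{-3})$ to $nE(T-\alpha)^2$. Only a bounded number of registers are in use at any time, and each needs $O(\log n)$ nats. □

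Theorem 1 and Proposition 3 combine to give our main result.

**THEOREM 2.** *Suppose that, for constants $c_1>0$, $\kappa>1$, $\omega\ge1$ and $\chi>0$,*

*(i) $\nu_a\sim c_1a^{-\kappa}$;*

*(ii) $\Lambda_k=O(k^\omega)$ and $\lambda_a=o(a^{-\omega})$;*

*(iii) $\eta_n=O(n^{-\chi})$.*

*Fix $0<\gamma<\min\{\chi/(2\kappa-2),\,1/(4\kappa+2\omega-2)\}$. If $n\to\infty$ with $s/\log n\to\infty$ and $s\le n^\gamma$, then*

$$v(n,s)-\sigma^2\sim D(s)\sim\frac{c_1\kappa}{\kappa-1}\Big(\frac{2s}{\kappa}\Big)^{1-\kappa}.$$

*Proof.* For $d=c_1k^{-\kappa}$ and real $k\to\infty$, comparison with integrals gives

$$R(d)\sim\frac{\kappa k}{2},\qquad\sum_a\min(\nu_a,d)\sim\frac{\kappa}{\kappa-1}\,kd.\tag{10}$$

This yields the formula for $D(s)$. From now on, let $k=2s/\kappa$ and $d=c_1k^{-\kappa}$. By the choice of $\gamma$, both $\sqrt{\eta_n}$ and $s^{(1+\omega)/2}n^{-1/4}$ are $o(kd)$. Fix $\epsilon\in(0,1)$.

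For the lower bound, take $F=\{a:\epsilon k\le a\le k/\epsilon\}$ and $K=2\epsilon^{-\kappa}$. By (ii), $\Lambda(F)\max_F\lambda_a\to0$ and $\Lambda(F)/n\to0$. Theorem 1, with $\epsilon^2$ in place of $\epsilon$, shows that

$$\liminf\frac{v(n,s)-\sigma^2}{kd}\ge\int_\epsilon^{1/\epsilon}\Big(\min(x^{-\kappa},1)+\kappa\log^+\frac1x\Big)dx-\kappa-\epsilon.$$

The right side tends to $\kappa/(\kappa-1)$ as $\epsilon\to0$.

For the upper bound, apply Proposition 3 with level $d'=c_1((1-\epsilon)k)^{-\kappa}$, index $\lceil k\rceil$ and tolerance $\epsilon/4$. By (10), $R(d')\sim(1-\epsilon)s$. The storage required is therefore at most $(1-\epsilon/4+o(1))s$. Using (10) again,

$$\limsup\frac{v(n,s)-\sigma^2}{kd}\le(1-\epsilon)^{1-\kappa}\frac{\kappa}{\kappa-1}.$$

Now let $\epsilon\to0$. □

**COROLLARY 1.** *In the model of Section 1, let $p_i\sim ci^{-p}$, $\tau_i\sim\tau i^q$, $\sigma_i=O(i^u)$ with $u<(p-1)/2$, and $\tau_i/\sigma_i\to0$. There is a $\gamma>0$ such that (3) holds whenever $n\to\infty$, $s/\log n\to\infty$ and $s\le n^\gamma$.*

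*Proof.* The hypotheses force $q<u$, so (i) holds with $\kappa=p-2q>1$ and $c_1=c\tau^2$. Condition (ii) holds with $\omega=p$. Taking $h(i)=\sigma_i^2\mathbf 1(i\le m)$ gives

$$\eta_n\le\sum_{i>m}p_i\sigma_i^2+\frac1n\sum_{i\le m}\frac{\sigma_i^4}{\tau_i^2}.$$

Condition (iii) follows by letting $m$ be a small power of $n$. □

For equiprobable strata, the same bounds give the whole trade-off curve.

**THEOREM 3.** *Consider $k$ equiprobable strata with $\sigma_i=1$ and $\tau_i=\tau$. Fix $R>0$. If $k\to\infty$ and $\tau\to0$, with $n\ge(k/\tau)^8$ and $\log n=o(k)$, then*

$$v(n,Rk)=1+\tau^2\big(e^{-2R}+o(1)\big).$$

*Proof.* Here $\nu_a=\lambda_a=\tau^2/k$ and $\Lambda_k=k$. The choice $h=1$ gives $\eta_n\le k/(n\tau^2)=o(\tau^4)$. For the lower bound, apply Theorem 1 to all $k$ strata, with $d=\tau^2e^{-2R}/k$ and $K=e^{2R}$. For the upper bound, apply Proposition 3 with $d=\tau^2e^{-2(1-\epsilon)R}/k$ and a sufficiently small tolerance. Its error term is $O(kn^{-1/4})=o(\tau^2)$. In both bounds, let $\epsilon\to0$. □

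In this regime, each additional bit per stratum removes three quarters of the remaining between-strata variance, and no algorithm removes more.

One might hope to replace $\tau_i/\sigma_i\to0$ by boundedness, that is, to replace $o$ by $O$ in (ii). The conclusion then fails. When the means are large, it pays to attend to different strata at different times.

**Example 1.** Let $p_i=ci^{-p}$ with $p>2$, $\sigma_i=1$, and $\tau_i=\tau i^q$ with $\tau\ge2$ and $0\le2q<p-1$. Take $s=n^\gamma$, where $\gamma>0$ is small enough in terms of $p$ and $q$. We claim that, for all large $n$,

$$v(n,s)-1\le C\Big(\frac{s}{\log\tau+q\log s}\Big)^{1-p},\tag{11}$$

where $C$ depends only on $p$ and $q$. By (10), $D(s)$ is asymptotic to $\tau^2s^{1-p+2q}$ times a constant that depends only on $p$ and $q$. So (11) beats $D(s)$ by a power of $s$ when $q>0$. When $q=0$, it beats $D(s)$ by a factor that tends to infinity with $\tau$.

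To prove (11), let $g\le s$ be a large integer. Let $m=g^{A}$, where $A$ is a fixed positive integer with $(A+1)(p-1-2q)>p-1$. Put $G_j=\{i:jg<i\le(j+1)g\}$ for $1\le j\le m$, and let $G_0$ contain all other strata.

For $i>(m+1)g$, set $\tilde\mu_i=0$. For $i\le(m+1)g$, put $e_i=\min\{(i/g)^p,1\}$. Estimate $\mu_i$ by averaging $X_t\mathbf 1(J_t=i)/p_i$ over $\lfloor\sqrt n\rfloor$ dedicated steps. Then quantize the estimate by (Q2), using $\log(\tau_i/\sqrt{e_i})+c_0$ nats. For small $\gamma$, the result satisfies $E(\mu_i-\tilde\mu_i)^2\le2e_i$, and all dedicated steps together number at most $n^{3/4}$.

First learn $\tilde\mu_1,\ldots,\tilde\mu_g$ and keep them. Then, for $j=1,\ldots,m$, learn the values in $G_j$, overwriting those of the previous phase, and run $n_j$ working steps. Since $p>2$, we can take $n_j\ge c'nj^{-p/2}$ with $n_0\triangleq\sum_{j\ge1}n_j\ge n-n^{3/4}$, where $c'>0$ depends only on $p$.

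Add $p_i\tilde\mu_i$ to a running total when $\tilde\mu_i$ is learned. At each working step of phase $j$, add

$$(X_t-\tilde\mu_{J_t})\Big(\frac{\mathbf 1(J_t\in G_0)}{n_0}+\frac{\mathbf 1(J_t\in G_j)}{n_j}\Big).$$

Let $T$ be the final total. Given $\mu$ and the past, the conditional means of the working increments sum to $\sum_ip_i(\mu_i-\tilde\mu_i)$. Thus $T-\alpha$ is a sum of martingale differences, and

$$nE(T-\alpha)^2\le\frac n{n_0}\Big(1+2gp_g+\sum_{i>(m+1)g}p_i\tau_i^2\Big)+\sum_{j=1}^m\frac{3n}{n_j}\,cg(jg)^{-p}.$$

For $g$ as chosen below and small $\gamma$, the right side is $1+O(g^{1-p})$. The implied constant does not depend on $\tau$ once $n$ is large, because the sum over $i>(m+1)g$ is $o(g^{1-p})$. With rounding as in Proposition 3, the storage is $O(g(\log\tau+q\log g)+\log n)$. Taking $g$ to be a small multiple of $s/(\log\tau+q\log s)$ proves (11).

The exact constant when $\tau_i/\sigma_i$ has a positive limit is not determined here.

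## 4. Application to Debiased MLMC

Let $Y_1,Y_2,\ldots$ approximate a random variable $Y$, with $Y_0=0$. Suppose that we can simulate increments $\Delta_i$ with $E\Delta_i=EY_i-EY_{i-1}$. The single-term estimator of [Rhee and Glynn(2015)] draws a level $J$ and returns $X=\Delta_J/p_J$. With the levels as strata,

$$\sigma^2=\sum_i\frac{\mathrm{Var}(\Delta_i)}{p_i}.$$

This is the limiting variance of the stratified single-term schemes in Theorem 19 of [Vihola(2015)].

Suppose that $\Delta_i$ is Gaussian with standard deviation $i^{-b_2}$, and that its mean is drawn from $N(0,i^{-2b_1})$, independently over $i$. Assume that $b_1>b_2$, so that the weak error decays faster than the strong error. Let $p_i=ci^{-p}$ with $1<p<2b_2-1$.

Then $\tau_i=i^{p-b_1}/c$ and $\sigma_i=i^{p-b_2}/c$, so Corollary 1 applies. With $\kappa=2b_1-p$, and $s$ in the range of that corollary,

$$v(n,s)-\sum_i\frac{\mathrm{Var}(\Delta_i)}{p_i}\sim\frac{\kappa}{c(\kappa-1)}\Big(\frac{2s}{\kappa}\Big)^{1-\kappa}.$$

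This bound applies to every method that receives iid levels. The schemes of [Vihola(2015)] schedule the levels themselves and need only one running sum. Stratifying before and after sampling therefore give the same limiting variance here, but have different storage requirements. Geometrically decaying levels lie outside Theorem 2.

## 5. A Brownian Example

For smooth enough priors, condition (ii) holds at every fixed noise level. Let $J$ be uniform on $[0,1]$, let $\mu$ be standard Brownian motion, and let $\sigma(\cdot)$ equal any constant $\sigma>0$. The Karhunen–Loève expansion has

$$\phi_a(x)=\sqrt2\sin\big((a-\tfrac12)\pi x\big),\qquad\nu_a=\big((a-\tfrac12)\pi\big)^{-2}.$$

Thus $\Lambda_k\le2k$ and $\lambda_a=O(a^{-2})$. Taking $h$ to be the first $m$ terms in the expansion of the constant $\sigma^2$ gives $\eta_n=O(1/m+m/n)$, and hence $\eta_n=O(n^{-1/2})$.

Theorem 2 applies with $\kappa=2$, $\omega=1$ and $\chi=1/2$. For $s/\log n\to\infty$ and $s\le n^\gamma$ with $\gamma<1/8$,

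$$v(n,s)-\sigma^2\sim\frac{2}{\pi^2s}.$$

The right side is the distortion-rate function of the Wiener process found by [Berger(1970)], and it does not depend on $\sigma$.

## References

[Berg, Ordentlich and Shayevitz(2023)] Berg, T., Ordentlich, O., Shayevitz, O. (2023) Statistical inference with limited memory: a survey. *arXiv:2312.15225.*

[Berger(1970)] Berger, T. (1970) Information rates of Wiener processes. *IEEE Transactions on Information Theory* 16(2):134–139.

[Cover and Thomas(2006)] Cover, T.M., Thomas, J.A. (2006) *Elements of Information Theory.* Second edition, Wiley.

[Dinur(2023)] Dinur, I. (2023) Time-space lower bounds for bounded-error computation in the random-query model. *ECCC Report* TR23-084.

[Gill and Levit(1995)] Gill, R.D., Levit, B.Y. (1995) Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79.

[Graf and Luschgy(2000)] Graf, S., Luschgy, H. (2000) *Foundations of Quantization for Probability Distributions.* Lecture Notes in Mathematics 1730, Springer.

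[Hadar et al.(2019)] Hadar, U., Liu, J., Polyanskiy, Y., Shayevitz, O. (2019) Communication complexity of estimating correlations. *arXiv:1901.09100.*

[Oates, Girolami and Chopin(2017)] Oates, C.J., Girolami, M., Chopin, N. (2017) Control functionals for Monte Carlo integration. *Journal of the Royal Statistical Society B* 79(3):695–718.

[Ordentlich and Polyanskiy(2024)] Ordentlich, O., Polyanskiy, Y. (2024) Optimal quantization for matrix multiplication. *arXiv:2410.13780.*

[Quan and Lin(2022)] Quan, M., Lin, Z. (2022) Optimal one-pass nonparametric estimation under memory constraint. *arXiv:2208.08668.*

[Raz and Zhan(2020)] Raz, R., Zhan, W. (2020) The random-query model and the memory-bounded coupon collector. *Proceedings of ITCS 2020*, LIPIcs 151, Article 20.

[Rhee and Glynn(2015)] Rhee, C.-H., Glynn, P.W. (2015) Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5):1026–1043.

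[Steinke and Zakynthinou(2020)] Steinke, T., Zakynthinou, L. (2020) Reasoning about generalization via conditional mutual information. *Proceedings of COLT 2020.*

[Vihola(2015)] Vihola, M. (2015) Unbiased estimators and multilevel Monte Carlo. *arXiv:1512.01022.*

[Wu, Wang and Deng(2026)] Wu, Z., Wang, Z., Deng, M. (2026) The cost of working memory in streaming mean estimation. *arXiv:2610.39540.*

[Zheng and Glynn(2017)] Zheng, Z., Glynn, P.W. (2017) A CLT for infinitely stratified estimators, with applications to debiased MLMC. *ESAIM: Proceedings and Surveys* 59:104–114.

[Zhu and Lafferty(2018)] Zhu, Y., Lafferty, J. (2018) Quantized minimax estimation over Sobolev ellipsoids. *Information and Inference* 7(1):31–82.
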